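# A Short Proof that $p+1$ Linear Programs Solve a Positive Multi-linear Program to Any Relative Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charkhgard, Savelsbergh, and Talebian stated that a product of $p$ nonnegative affine functions with a positive maximum over a polytope can be maximized, to any relative gap $\epsilon$, in polynomial time by solving $O(p^3)$ linear programs. We give a short, elementary proof of this guarantee for rational data and every $p$. Our algorithm solves $p+1$ linear programs and runs in time polynomial in the input size and $\log(1/\epsilon)$. It differs from theirs, and a change is necessary: we show that their algorithm can miss the required gap for every $p\ge 3$. For $p=2$, we prove that their algorithm is correct.

**Keywords:** multi-linear objective function, Nash bargaining, linear programming, extended formulation, polynomial-time algorithm

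## 1 Introduction

We consider the problem

$$
\begin{aligned}
\max\quad & v(y):=\prod_{i=1}^p y_i\\
\text{s.t.}\quad & y=Dx+d,\qquad Ax\le b,\\
& x,y\ge 0,\qquad x\in\mathbb R^n,\ y\in\mathbb R^p,
\end{aligned}
$$

which Charkhgard, Savelsbergh, and Talebian [3] call a *positive multi-linear program with affine constraints* (PMP-A). Nash bargaining over a polytope [13] and the Eisenberg–Gale program for linear Fisher markets [6] are standard examples.

Let $\mathcal Y$ be the set of feasible points $y$. We assume throughout that the data are rational, that $\{x\ge 0:Ax\le b\}$ is bounded, and that $\mathcal Y$ contains a positive point. Since $\sum_i\ln y_i$ is strictly concave, there is then a unique optimal point $y^*>0$. We write $v^*=v(y^*)$. To *achieve a relative gap* $\epsilon\in(0,1)$ is to find $y\in\mathcal Y$ and a bound $U\ge v^*$ with $v(y)\ge(1-\epsilon)U$.

The main result of [3] (Theorem 10 and its corollaries) states that an algorithm based on linear programs (LPs) achieves any given relative gap in polynomial time, using $O(p^3)$ LPs. The argument there asserts geometric convergence, so we require the running time to be polynomial in $\log(1/\epsilon)$ as well.

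As a statement about the particular algorithm of [3], the theorem is false for $p\ge3$ (Proposition 1). We prove its full guarantee, for every $p$, by keeping the first step of that algorithm and replacing its loop with a single LP (Theorem 5). The proof rests on one quadratic identity and one monotonicity argument. The only outside result it uses is Khachiyan's theorem: an optimal solution of a feasible, bounded rational LP can be found in time polynomial in its encoding length [14, Theorem 13.4].

Separately, we prove the statement for the original algorithm when $p=2$ (Proposition 7). We claim no priority for the distinction between $p=2$ and $p\ge3$. The abstract of the later journal version [4] claims an optimal solution only for $p=2$, and an approximate one otherwise.

Several other LP-based approaches are known. Vazirani [15] treats two players. Replacing the logarithm by tangents on a grid (see [7] for a recent use) and the Frank–Wolfe method [16] work for all $p$, but their standard bounds are polynomial in $1/\epsilon$ rather than $\log(1/\epsilon)$. Hochbaum and Shanthikumar [9] and Chubanov [5] give iterative LP-based methods for general separable convex objectives.

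The closest earlier work is that of Ben-Tal and Nemirovski, which gives the shortest route we know to a single LP of size polynomial in $\log(1/\epsilon)$. One represents the geometric mean by a binary tree of three-dimensional second-order cones [1, Section 3.3.1]. One then approximates each cone by rotations and reflections [2], makes the trigonometric coefficients rational as in Kocuk [12], and tracks the errors through the tree. The existence of such an LP is therefore not new.

We borrow from [2] the idea of folding a point toward a fixed ray by reflections, each relaxed to linear inequalities. The idea also underlies Goemans' formulation of the permutahedron [8], and Kaibel and Pashkovich [10] developed it into their theory of reflection relations. Our contribution is to use reflections that preserve the product itself, together with a simple schedule for them in dimension $p$. This removes the cones, the tree, the trigonometry, and the rational approximation. It also removes the error propagation, because accuracy is lost only once, at the end.

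The paper proceeds as follows. In Section 2, we run the original algorithm on a Fisher market. In Section 3, which can be read on its own, we prove the main theorem. In Section 4, we analyze the original algorithm for $p=2$. In Section 5, we conclude.

## 2 The Original Algorithm on a Linear Fisher Market

For a nonempty compact set $S$, define its *upper bound point* $u(S)$ by $u_i(S)=\max_{y\in S}y_i$. The algorithm of [3] starts with $S=\mathcal Y$ and $z=u(S)$, and repeats the following steps.

- Find the largest $\tau$ with $\tau z\in S$. Let $z^l$ be the best of the points $\tau z$ found so far. Stop if $v(z^l)\ge(1-\epsilon)v(z)$.
- Put $S'=\{y\in S:\sum_i y_i/z_i\ge p\tau\}$ and $z'=u(S')$. Stop if $z'=z$. Otherwise, continue with $S'$ and $z'$.

On stopping, it returns $z^l$.

**Proposition 1.** *For every $p\ge3$, there is a PMP-A with a rational optimal solution on which the algorithm of [3], run with any $\epsilon<1/2$, returns a point of value $2^{2-p}v^*\le v^*/2$.*

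**Proof.** Take $y=x$ and
$$\mathcal Y=\{y\in[0,1]^p:y_1+y_2\le1\}.$$
This is the payoff space of a Fisher market in which agents 1 and 2 want the same item and every other agent wants a separate item. The optimal point is $(\frac12,\frac12,1,\dots,1)$, so $v^*=\frac14$.

The algorithm finds $z=(1,\dots,1)$ and $\tau=\frac12$. The first stopping test fails, and the cut $\sum_i y_i\ge p/2$ is added. Both $(1,0,1,\dots,1)$ and $(0,1,1,\dots,1)$ satisfy the cut, so $z'=z$. The algorithm returns $(\frac12,\dots,\frac12)$, whose value is $2^{-p}$. $\square$

The example contradicts Observations 7 and 8 of [3]. Deleting the test $z'=z$ does not help, because the same iteration then repeats forever.

## 3 A Polynomial Time Algorithm Based on Transfers

We begin with some notation. Let $u=u(\mathcal Y)$, which is positive and can be computed with $p$ LPs. The *spread* of a positive vector $w$ is $\max_i w_i/\min_i w_i$.

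Let $a\ge1$ and $i\ne j$. A *transfer from $i$ to $j$ at rate $a$* changes $w\in\mathbb R^p$ into a vector $w'$ with

$$
w'_i=w_i-s,\qquad w'_j=w_j+\frac sa,\qquad \max\{0,\ w_i-aw_j\}\le s\le w_i, \tag{1}
$$

and leaves the other coordinates unchanged. For fixed $a$, these are linear constraints on $(w,w',s)$.

The transfer is *minimal* if $s=\max\{0,w_i-aw_j\}$, a choice that is permitted whenever $w\ge0$. A minimal transfer does nothing if $w_i\le aw_j$. Otherwise, it acts as the reflection

$$
(w_i,w_j)\ \longmapsto\ (aw_j,\ w_i/a). \tag{2}
$$

In both cases, $w'_i\le aw'_j$. A *round at rate $a$* consists of one transfer at rate $a$ for each of the $p(p-1)$ ordered pairs $(i,j)$, in any fixed order.

We need three propositions. The first is the familiar proportional fairness condition [11].

**Proposition 2.** *Every $y\in\mathcal Y$ satisfies $\sum_i y_i/y_i^*\le p$. Consequently, $1/p\le y_i^*/u_i\le1$ for all $i$.*

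**Proof.** The derivative of $\sum_i\ln y_i$ at $y^*$ in the feasible direction $y-y^*$ is $\sum_i y_i/y^*_i-p$, and it cannot be positive. Choosing $y$ with $y_i=u_i$ gives $u_i/y_i^*\le p$. Also, $y_i^*\le u_i$ by definition. $\square$

**Proposition 3.** *A transfer applied to $w\ge0$ gives $w'\ge0$ and $v(w')\le v(w)$. If the transfer is minimal, then $v(w')=v(w)$.*

**Proof.** Nonnegativity follows from $0\le s\le w_i$. Moreover,
$$w_iw_j-w'_iw'_j=\frac sa\,\bigl(s-(w_i-aw_j)\bigr).$$
Both factors on the right are nonnegative by (1), and one of them vanishes if the transfer is minimal. $\square$

**Proposition 4.** *If $w>0$ has spread at most $a^2$, then a round of minimal transfers at rate $a$ produces a positive vector of spread at most $a$.*

**Proof.** Let $\mu$ be the smallest coordinate at the start of the round. Call an index *low* if its coordinate starts in $[\mu,a\mu]$, and *high* otherwise. We claim that low coordinates stay in $[\mu,a\mu]$ and high coordinates stay in $[a\mu,a^2\mu]$. Indeed, while this holds, $w_i>aw_j$ is possible only if $i$ is high and $j$ is low, and (2) then keeps both coordinates in their intervals.

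It follows that high coordinates never increase and low coordinates never decrease. If $i$ is high and $j$ is low, then $w_i\le aw_j$ holds right after the transfer from $i$ to $j$, and hence for the rest of the round. For every other pair, it holds throughout. $\square$

We now describe the algorithm. Put

$$
K=\lceil\log_2(p^2/\epsilon)\rceil,\qquad a_k=1+\frac p{2^k}\quad(k=0,\dots,K),
$$

so that

$$
p\le a_0,\qquad a_{k-1}\le a_k^2,\qquad a_K\le1+\epsilon/p. \tag{3}
$$

Consider $K$ consecutive rounds at rates $a_1,\dots,a_K$, and number their transfers $1,\dots,N$, where $N=Kp(p-1)$. The pairs and the rates are fixed in advance, and the amounts $s_1,\dots,s_N$ are variables. The following LP chooses a feasible point, scales it by $u$, performs the transfers, and maximizes the smallest coordinate of the result:

$$
\begin{aligned}
\max\quad&t\\
\text{s.t.}\quad&y=Dx+d,\quad Ax\le b,\quad x,y\ge0,\\
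&w^0_i=y_i/u_i&&i=1,\dots,p,\\
&(w^{r-1},w^r,s_r)\text{ satisfies the constraints of transfer }r\quad&&r=1,\dots,N,\\
&0\le t\le w^N_i&&i=1,\dots,p.
\end{aligned}\tag{4}
$$

> **Algorithm 1**
>
> **Input:** a PMP-A and $\epsilon\in(0,1)$
>
> 1. Compute $u_i=\max_{y\in\mathcal Y}y_i$ for $i=1,\dots,p$.
> 2. Solve (4), obtaining optimal values $\hat x,\hat y,\hat t$ of the variables $x,y,t$.
> 3. Return $\hat x$, $\hat y$, and $U=v(u)\,(a_K\hat t\,)^p$.

**Theorem 5.** *For every PMP-A satisfying the assumptions of Section 1 and every $\epsilon\in(0,1)$, Algorithm 1 returns a feasible solution with*
$$(1-\epsilon)U\le v(\hat y)\le v^*\le U.$$
*It solves $p+1$ LPs and runs in time polynomial in the input size and $\log(1/\epsilon)$.*

**Proof.** By Proposition 3, every feasible solution of (4) satisfies

$$
t^p\le v(w^N)\le v(w^0)=v(y)/v(u)\le 1. \tag{5}
$$

Now take $y=y^*$, make every transfer minimal, and let $t=\min_i w_i^N$. This gives a feasible solution of (4). By Proposition 2, the spread of $w^0$ is at most $p\le a_0$. By (3) and Proposition 4, the spread after round $k$ is at most $a_k$. Minimal transfers preserve the product, so
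$$v^*/v(u)=v(w^N)\le(a_Kt)^p.$$
Thus (4) is feasible and bounded, and $\hat t\ge t$ gives $v^*\le U$. Applying (5) to the optimal solution and using (3), we obtain
$$v(\hat y)\ge v(u)\,\hat t^{\,p}=a_K^{-p}\,U\ge e^{-\epsilon}U\ge(1-\epsilon)U.$$

By Khachiyan's theorem, Step 1 takes polynomial time, so $u$ has polynomial encoding length. The LP (4) has $Kp(p-1)$ transfers, and each rate is a rational number with $O(K)$ bits. Its encoding length is therefore polynomial in the input size and $\log(1/\epsilon)$, and so is the time needed for Steps 2 and 3. $\square$

This completes the proof of the main result. The optimal point itself is also approximated. When it is rational, as is assumed in [3], it can be recovered exactly from a bound on its denominators.

**Corollary 6.** *If $\epsilon\le1/2$, then $|\hat y_i-y_i^*|\le3u_i\sqrt\epsilon$ for all $i$. If the coordinates of $y^*$ are rational with denominators at most a given integer $Q$, then an exact optimal solution can be found with $p+2$ LPs, in time polynomial in the input size and $\log Q$.*

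**Proof.** Let $\rho_i=\hat y_i/y_i^*>0$. Proposition 2 and the inequality $2(\sqrt\rho-1)\ge\ln\rho$ give
$$\sum_i(\sqrt{\rho_i}-1)^2=\sum_i(\rho_i-1)-2\sum_i(\sqrt{\rho_i}-1)\le-\sum_i\ln\rho_i\le-\ln(1-\epsilon)\le2\epsilon.$$
Hence
$$|\hat y_i-y_i^*|=|\sqrt{\rho_i}-1|\,\bigl(\sqrt{\hat y_iy_i^*}+y_i^*\bigr)\le2u_i\sqrt{2\epsilon}\le3u_i\sqrt\epsilon.$$

For the second claim, choose $\epsilon=\min\{1/2,(7Q^2\max_i u_i)^{-2}\}$ after Step 1. Then $|\hat y_i-y^*_i|<1/(2Q^2)$. A fraction with denominator at most $Q$ that lies this close to a given rational is unique, and continued fractions find it in polynomial time [14, Corollary 6.3a]. This yields $y^*$. One more LP finds $x\ge0$ with $Ax\le b$ and $Dx+d=y^*$. $\square$

We close the section with two remarks.

- The vectors $w^r$ can be eliminated from (4) by substitution. The LP then adds $O(p^2\log(2p/\epsilon))$ variables and inequalities to the description of $\mathcal Y$. This is larger, by a factor of about $p$, than what the tree construction of [1, 2] adds. It is the price of the shorter proof.
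- Like the algorithm of [3], the LP (4) pushes as far as possible in the direction of $u$. The difference is that the transfers can first move $y^*$ close to the ray through $u$ without changing its objective value. No further iteration is then needed.

## 4 The Original Algorithm with a Bilinear Objective

The algorithm of [3] is trivially correct for $p=1$, so only $p=2$ remains. We use the notation of Section 2.

**Proposition 7.** *For $p=2$, the algorithm of [3] achieves the relative gap $\epsilon$ in at most $\lceil\log_2(1/\epsilon)\rceil+3$ iterations. For fixed $\epsilon$, it runs in polynomial time.*

**Proof.** By the arithmetic–geometric mean inequality, a cut removes only points with $v(y)<v(\tau z)$. Hence $y^*\in S$ and $v(z)\ge v^*$ throughout, and the first stopping test is valid.

Consider one iteration, and scale the axes so that $z=(1,1)$. The convex set $S$ contains points $(1,\alpha)$ and $(\beta,1)$ with $\alpha,\beta\in[0,1]$. The segment between them meets the diagonal at a point with coordinate sum at least 1. So $\tau$ exists, and $g:=1/\tau-1$ lies in $[0,1]$. The current relative gap is at most $1-\tau^2\le2g$.

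Suppose that the first test fails, so that $\tau<1$. The next intersection point $\tau'z'$ satisfies the cut, which gives
$$g'=\frac1{\tau'}-1\le\frac{z_1'+z_2'}{2\tau}-1.$$
Thus $g'\le g$ always, and $g'\le g/2$ unless both $z'_1$ and $z'_2$ exceed $\tau$. Call the iteration *exceptional* if both do.

We claim that in an exceptional iteration $S'$ lies on the line $y_1+y_2=2\tau$. Suppose that $w\in S'$ has $w_1+w_2>2\tau$, and assume by symmetry that $w_1\ge w_2$. Choose $q\in S'$ with $q_2>\tau$.

- If $q_1\ge q_2$, the segment from $q$ to $(\beta,1)$ meets the diagonal at a point whose second coordinate exceeds $\tau$.
- If $q_1<q_2$, the segment from $q$ to $w$ meets the diagonal at a point other than $q$, whose coordinate sum therefore exceeds $2\tau$.

Both cases contradict the maximality of $\tau$, which proves the claim.

Since $y^*\in S'$, the claim shows that $(\tau,\tau)$ is optimal in an exceptional iteration. An iteration with $z'=z$ is exceptional, so the second stopping test is valid too.

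After one exceptional iteration, $S$ is a segment. In a second one, $S'$ contains $(\tau,\tau)$ and another point of the cut line. The whole segment $S$ then lies on that line, so $S'=S$ and the algorithm stops. Consequently, among $k$ iterations that do not stop, at least $k-1$ halve $g$. The gap in iteration $k+1$ is thus at most $2^{2-k}$, which gives the stated bound.

For fixed $\epsilon$, the algorithm solves a bounded number of LPs, each built in polynomial time from the input and earlier solutions. It therefore runs in polynomial time. $\square$

## 5 Conclusion

A bounded PMP-A with rational data and a positive optimal value can be solved to relative gap $\epsilon$ with $p+1$ LPs, in time polynomial in the input size and $\log(1/\epsilon)$. The proof uses two facts about transfers: they never increase the product, and minimal ones preserve it while bringing the coordinates together. This establishes the guarantee announced in [3] for every $p$. The algorithm originally proposed there achieves every prescribed gap on all instances exactly when $p\le2$. We have not tested Algorithm 1 computationally and make no claim about its practical speed.

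## References

[1] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26:193–205, 2001.

[3] H. Charkhgard, M. Savelsbergh, and M. Talebian. A polynomial time algorithm to solve a class of optimization problems with a multi-linear objective function and affine constraints. Preprint, December 29, 2014.

[4] H. Charkhgard, M. Savelsbergh, and M. Talebian. A linear programming based algorithm to solve a class of optimization problems with a multi-linear objective function and affine constraints. *Computers & Operations Research* 89, 2018. doi:10.1016/j.cor.2017.07.015.

[5] S. Chubanov. A polynomial-time descent method for separable convex optimization problems with linear constraints. *SIAM Journal on Optimization* 26:856–889, 2016.

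[6] E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics* 30:165–168, 1959.

[7] Y. Feng, W. Hu, and S. Li. New convex programming technique for Nash social welfare and scheduling. *ICALP 2026*. arXiv:2604.24120.

[8] M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming* 153:5–11, 2015.

[9] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37:843–862, 1990.

[10] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. *IPCO 2011*. arXiv:1011.3597.

[11] F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications* 8:33–37, 1997.

[12] B. Kocuk. Rational polyhedral outer-approximations of the second-order cone. arXiv:1912.00256, 2019.

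[13] J. F. Nash. The bargaining problem. *Econometrica* 18:155–162, 1950.

[14] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[15] V. V. Vazirani. Rational convex programs and efficient algorithms for 2-player Nash and nonsymmetric bargaining games. *SIAM Journal on Discrete Mathematics* 26:896–918, 2012.

[16] R. Zhao and R. M. Freund. Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. arXiv:2010.08999, 2020.
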